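# On Granger causality and the effect of anticipated interventions in dynamic logit systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Graphical criteria for the effect of an intervention in a time series presuppose stability: components that are not manipulated keep their conditional distributions. This fails when agents anticipate the intervention, which is the Lucas critique. We study first-order, finite-state time series on a directed graph in which any number of components are chosen by forward-looking logit agents. Payoffs and discount factors are unknown, and all ancestors of the outcome are observed. We show that two conditions on the graph decide whether the effects of announced interventions in the remaining components are generically identified. If both hold, all parameter values that fit the observations predict the same effects. If either fails, arbitrarily small interventions already have unidentified effects. When no agent lies on a directed cycle, no further assumption is needed. Otherwise we require certain series to have enough states and, if several agents share a cycle, we consider observed equilibria that are obtained by continuation from myopic behaviour. The proof uses Ax's theorem on the exponential function to reduce the equilibrium problem to linear algebra.

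**Keywords** Causal inference · Dynamic games · Granger causality · Graphical models · Lucas critique · Time series

## 1 Introduction

Predicting a time series and controlling it are different tasks. Granger (1969) defined causality through the first. Eichler and Didelez (2010) connected it to the second by deriving back-door and front-door criteria for Granger causal graphs. The link is provided by stability assumptions, under which an intervention changes the conditional distribution of its target and no other. Later work on identification in time series relies on the same kind of invariance (e.g. Jahn et al. 2025; Carlson and Shephard 2026).

As Eichler and Didelez note, stability excludes a possibility raised by Granger (1980), namely that taking control of one variable alters the rest of the system. This is to be expected when some series record decisions. A firm invests according to its forecast of future taxes, so a new tax rule changes the way in which investment depends on the past (Lucas 1976). A rule that reacts to an indicator also gives people a reason to manipulate the indicator (Goodhart 1975). In both cases adjustment for confounding can give the wrong answer although every relevant series is observed.

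Such behaviour is commonly modelled by dynamic discrete choice (Rust 1987) and dynamic games (Aguirregabiria and Mira 2007). Observed choices do not determine the payoffs or the discount factor in these models (Magnac and Thesmar 2002). Kalouptsidi et al. (2017, 2021) give algebraic conditions for a counterfactual to be identified nonetheless; with unrestricted payoffs, changes in the transition law typically are not. Exclusion restrictions help, provided that certain matrices of transition probabilities have sufficient rank (Pesendorfer and Schmidt-Dengler 2008; Chou 2016), and they can reduce the discount factor to finitely many candidates (Abbring and Daljord 2020). Related rank conditions arise in inverse reinforcement learning from several environments (Cao et al. 2021; Rolland et al. 2022). For linear economies, McKay and Wolf (2023) use responses to policy news shocks instead. Graphical methods for games determine which decision rules may react to a change (Koller and Milch 2003; Hammond et al. 2023). To our knowledge, none of this work characterises the graphs for which the reaction can be computed from observations of a single regime.

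In this paper we give such a characterisation for dynamic logit systems, under the assumptions of Sects. 2 and 3. There are exactly two obstructions. The first occurs when the manipulated series and all its parents enter the payoff of one agent. The second occurs when the new rule lets an agent influence an argument of its payoff that was previously beyond its reach. They can be read as the objections of Lucas and of Goodhart, respectively. The main work lies in showing that there is no third. We determine all payoffs and discount factors that are compatible with the observations, proving the required rank conditions instead of assuming them. The difficulty is that each agent faces the equilibrium behaviour of the others, which cannot be varied freely. We overcome it with a transcendence theorem of Ax (1971).

Section 2 introduces the model and announced interventions. Section 3 describes what the observations reveal about the agents and about the graph. The graphical criteria follow in Sect. 4 and are discussed in Sect. 5. All proofs are in the appendix.

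## 2 Causality in time series with forward-looking components

Let $X=(X_v)_{v\in V}$ be a multivariate time series in which $X_v(t)$ takes values in $\{0,\dots,m_v-1\}$, $m_v\ge2$. For $B\subseteq V$, let $\mathcal F_B$ be the space of real functions of the state $x$ that depend only on $x_B$, and let $n_B=\dim\mathcal F_B$.

Let $G$ be a directed graph on $V$, possibly with cycles. Every series may depend on its own last value, and this is not counted as a cycle. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The sets $\mathrm{an}(v)$ and $\mathrm{de}(v)$ of ancestors and descendants both include $v$.

### 2.1 Systems and Granger noncausality

Each component is either *passive* or an *agent*. Its information set is $I(v)=\mathrm{fa}(v)$ in the first case and $I(v)=\mathrm{an}(v)$ in the second. Under the idle regime, $X$ is a Markov chain with transition matrix
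$$P(x,x')=\prod_{v\in V}p_v(x'_v\mid x),$$
where the kernel $p_v$ depends only on $x_{I(v)}$. When a component $v$ is under discussion, $\phi^j$ denotes the function $\phi$ with $x_v$ fixed at $j$, and $Q_j\phi=P\phi^j$. Thus $Q_j\phi(x)$ is the expected next value of $\phi$ if $v$ moves to $j$. We write $\mathcal U_B$ for the space of functions of $(j,x_B)$.

An agent $v$ sees $X(t-1)=x$ and chooses $X_v(t)=j$. It receives $u_v(j,x)$ plus a private, centred Gumbel shock of unit scale, independent across agents, alternatives and times. It maximises its expected payoff discounted by $\beta_v$. With value function $W_v$, the Bellman equation takes the following familiar form (Rust 1987; Hotz and Miller 1993).

**Definition 2.1** (*System*) A system consists of payoffs $u_v\in\mathcal U_{\mathrm{fa}(v)}$, discount factors $\beta_v$, functions $W_v\in\mathcal F_{I(v)}$ and kernels $p_v$ such that
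$$\log p_v(j\mid x)=u_v(j,x)+\beta_vQ_jW_v(x)-W_v(x),\qquad \sum_jp_v(j\mid x)=1. \tag{2.1}$$
Here $0<\beta_v<1$ for agents and $\beta_v=0$ for passive components. Two systems with the same graph and agents are *equivalent* if they have the same kernels.

The kernel of a passive component is an arbitrary positive kernel depending on $x_{\mathrm{fa}(v)}$. Without agents we therefore have an ordinary Granger causal model with no contemporaneous dependence.

Let $\theta=(u,\beta)$, and for the moment allow $-1<\beta_v<1$ for agents. Call a solution of (2.1) regular if the Jacobian with respect to $(\log p,W)$ is nonsingular. The regular solutions form an analytic manifold with local coordinates $\theta$. The myopic solutions, those with $\beta=0$, are regular and form a connected set. Let $\mathcal E$ be the connected component that contains them. A similar continuation is used for static games by McKelvey and Palfrey (1995).

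**Definition 2.2** (*Generic systems*) A property holds for generic systems if it holds for all systems in $\mathcal E$ outside the zero set of a nonzero analytic function on $\mathcal E$.

The exceptional set is null and nowhere dense. If no two agents share a directed cycle, the Bellman equations can be solved one after another. Each has a unique solution, which is regular because $1-\beta_vP$ is invertible. In that case $\mathcal E$ contains every system.

If an agent $v$ lies on no cycle, then $Q_jW_v$ does not depend on $x_v$. Hence $\log p_v$ belongs to
$$\mathcal Y_v=\mathcal U_{\mathrm{fa}(v)}+\mathcal U_{I(v)\setminus\{v\}}+\mathcal F_{I(v)}.$$
For all other components put $\mathcal Y_v=\mathcal U_{I(v)}$. Let $\Omega_v$ be the set of positive kernels whose logarithm lies in $\mathcal Y_v$. Let $\mathcal Z$ be the set of all tuples $(\theta,p,W)$ with $p_v\in\Omega_v$ and $W_v\in\mathcal F_{I(v)}$, whether or not they solve (2.1).

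**Theorem 2.3** *Every polynomial in $(\theta,p,W)$ that vanishes on $\mathcal E$ vanishes on $\mathcal Z$.*

Although $\theta$ locally determines the kernels and value functions, we may thus treat them as free variables in any algebraic argument.

**Corollary 2.4** *In a generic system, $X_w$ is Granger causal for $X_v$ with respect to $X_V$, for $w\ne v$, if and only if $w\in I(v)$.*

We denote this Granger causal graph by $G^*$. It has the same ancestor relations as $G$. That everything which helps to forecast the payoff enters a decision rule is well known for linear models (Hansen and Sargent 1980).

### 2.2 Effects of announced interventions

Let $X_b$ be the outcome of interest. We discard series that are not its ancestors and assume from now on that $V=\mathrm{an}(b)$. Fix a nonempty set $A$ of passive components and a conditioning set $C\subseteq V$. Let $G^+$ be $G$ with edges added from $C$ to $A$.

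**Definition 2.5** (*Announced intervention*) An intervention announced at time 0 replaces the kernel of $X_a(t)$ by an arbitrary kernel $p_{a,t}(\cdot\mid x_{\mathrm{fa}(a)\cup C})$, for $a\in A$ and $1\le t\le T\le\infty$. An *equilibrium* under the intervention is a sequence of kernels for the other components with the following properties.

- (E1) Passive components outside $A$, and all components outside $\mathrm{de}(A)$, keep their kernels.
- (E2) For each agent $v\in\mathrm{de}(A)$ there is a bounded sequence $W_{v,t}$ such that
$$\log p_{v,t}(j\mid x)=u_v(j,x)+\beta_vQ_{j,t}W_{v,t}(x)-W_{v,t-1}(x),\qquad t\ge1. \tag{2.2}$$
Here $Q_{j,t}$ is formed from the kernels at time $t$, and $p_{v,t}$ and $W_{v,t}$ depend only on the ancestors of $v$ in $G^+$.
- (E3) If $T<\infty$, all kernels return to their idle values after time $T$.

The definition covers atomic, conditional and random interventions, whether single, sequential or permanent. The effect of interest is the distribution of $X_b(h)$ given the state $X(0)=x$ at the announcement. What stays invariant for an agent is its payoff and discount factor, rather than its kernel.

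## 3 Identification of payoffs and discount factors

For an agent $v$ define
$$S(v)=\{w\in\mathrm{pa}(v):I(w)\subseteq\mathrm{fa}(v)\},\qquad E(v)=\mathrm{an}(v)\setminus\mathrm{de}(v).$$
The parents in $S(v)$ can be forecast from the arguments of the payoff alone. The series in $E(v)$ are beyond the agent's influence. Let $d(v)$ be the largest distance in $G^*$ from $v$ to a member of $\mathrm{pa}(v)\cap\mathrm{de}(v)$, with $d(v)=0$ if there is none.

**Assumption** (*Richness*) For every agent $v$ on a directed cycle:

- (R1) each component in $E(v)\setminus\mathrm{pa}(v)$ has at least $d(v)+2$ states;
- (R2) $\mathrm{an}(v)\setminus\mathrm{fa}(v)$ does not consist of a single binary component.

These conditions are void if no agent lies on a cycle. They hold for any graph if each component has at least $|V|$ states.

**Theorem 3.1** *Assume (R1) and (R2). Consider a generic system and any equivalent system, with parameters $(u',\beta')$. For every agent $v$ with $\mathrm{fa}(v)\neq\mathrm{an}(v)$ we have $\beta'_v=\beta_v$ and*
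$$u'_v(j,\cdot)=u_v(j,\cdot)+\phi-\beta_vQ_j\phi+\kappa,\qquad \phi\in\mathcal F_{S(v)\cup\{v\}},\quad \kappa\in\mathcal F_{\mathrm{pa}(v)\cap E(v)}. \tag{3.1}$$
*Conversely, for any agent in any system, every change of the form (3.1) yields an equivalent system.*

The terms in $\phi$ move payoff between periods and are known as potential shaping (Ng et al. 1999). The term $\kappa$ is a payoff that the agent cannot affect. The theorem says that these two evident ambiguities are the only ones. Note that the second system need not be generic or belong to $\mathcal E$.

By Corollary 2.4, Granger causality cannot distinguish a series that an agent cares about from one that it only uses for forecasting. The kernels, however, can.

**Theorem 3.2** *Consider two generic systems on the same state spaces, possibly with different graphs and agents. Suppose that both satisfy (R2) and that in both every agent on a cycle has at least three states. If their kernels agree, then so do their graphs, and so does $\beta_v$ for every $v$ with $\mathrm{fa}(v)\ne\mathrm{an}(v)$.*

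Within this class, the observations therefore reveal $G$. They also reveal which components are forward-looking, except among those whose proper ancestors are all parents.

## 4 Graphical criteria

### 4.1 Stability

Under stability, effects are computed by replacing the kernels of $A$ and keeping all others.

**Proposition 4.1** *If no agent is a descendant of $A$, this computation is correct for every announced intervention. Otherwise, in a generic system, there is an arbitrarily small intervention at time 1 whose equilibrium near the idle one has a different value of $\mathbb E[X_b(h)\mid X(0)=x]$, for some $h$ and $x$.*

### 4.2 Identification without stability

Consider the following conditions on $G$.

- (G1) There are no $a\in A$ and agent $v$ with $\mathrm{fa}(a)\subseteq\mathrm{fa}(v)$.
- (G2) For every agent $v\in\mathrm{an}(C)$, we have $\mathrm{pa}(v)\cap\mathrm{de}(A)\subseteq\mathrm{de}(v)$.

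**Theorem 4.2** (Anticipation criterion)

(i) *Assume (R1) and (R2). If (G1) and (G2) hold, then a generic system and any system equivalent to it have the same equilibria under every announced intervention in $A$ with conditioning set $C$.*

(ii) *If (G1) or (G2) fails, then for a generic system there are an equivalent system and a single intervention $p_{a,T}=p_a+\varepsilon\delta$ in this class with the following property. For all sufficiently small $\varepsilon\neq0$, each system has a unique equilibrium near the idle one, and the two equilibria give different values of $\mathbb E[X_b(h)\mid X(0)=x]$ for some $h$ and $x$.*

Part (i) is constructive. For each agent in $\mathrm{de}(A)$ there is exactly one $\beta_v$ for which the linear equations (2.1) in $(u_v,W_v)$ can be solved. Any solution may be inserted into (2.2).

When (G1) fails, the ambiguity can be extreme. Set $X_a(1)=r$, with $T=1$, and take $\phi=\lambda 1\{x_v=j,\ x_a=r\}$ in (3.1). This adds $\lambda\beta_v(1-p_a(r\mid x))$ to the log-odds of choosing $j$ at time 1, while the other terms remain bounded. As $\lambda\to\pm\infty$, the probability of this choice tends to 1 or to 0, although the idle distribution never changes.

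*Example 4.3* Consider $z\to a\to v\to b$, where $z$ is the political situation, $a$ a tax credit, $v$ the investment of a forward-looking firm and $b$ output. Stability fails, but the effect of any announced path of the tax credit is generically identified. This remains true if we add $z\to b$, so $z$ need not be an instrument in the usual sense. If we instead add $z\to v$, then (G1) fails and identification is lost, although $G^*$ is unchanged.

Now let the new tax rule react to output, so that $C=\{b\}$. In the original graph (G2) fails. The firm has never been able to influence the tax credit, so its behaviour does not show how much it would give to do so. If the idle system contains the feedback $b\to z$, both conditions hold and identification is restored.

*Example 4.4* The richness assumption cannot be dropped from part (i). Take $z\to a\to v\leftrightarrows c$ with the single agent $v=b$, with $m_z=2$ and $m_a\ge3$, and with $A=\{a\}$ and $C=\emptyset$. The equation $f_0+Pf_1+P^2f_2=0$ for $f_i\in\mathcal F_a$ imposes $2m_a$ conditions on $3m_a$ unknowns. It therefore has a solution in which not all $f_i$ are constant.

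Put $e=f_1+Pf_2$ and $\psi=\chi f_2+\beta(P\chi)e$, where $\chi(x)=x_c$ and $\beta=\beta_v$. Then
$$\psi-\beta Q_j\psi=\chi f_2+\beta(P\chi)f_1+\beta^2(Q_jP\chi)f_0$$
does not depend on $x_z$, and adding it to $u_v$ gives an equivalent system. An intervention at time 1 that turns $P$ into $\tilde P$ separates the log-odds in the two systems through the term $\beta^2(Q_jP\chi)(\tilde P-P)e$.

By Lemma A.1, $Q_jP\chi$ generically depends on $j$. Moreover, $e$ depends on $x_a$: otherwise $Pe\in\mathcal F_z\cap\mathcal F_a$ would be constant, and by the same lemma so would $e$ and all $f_i$. The effect is thus not identified, although (G1) and (G2) hold.

## 5 Discussion and conclusions

Stability is sufficient for predicting the effect of an intervention, but it is far from necessary. One agent on a directed path from treatment to outcome generically destroys it. Under the richness assumption, the effect nevertheless remains identified unless one of two graphical configurations is present. Condition (G1) ensures that the observations separate what an agent values from what it expects. Condition (G2) ensures that the intervention does not activate a preference that has never affected behaviour. Feedback in the idle regime, usually regarded as a complication, can be what makes the second condition hold.

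Our results concern logit shocks and fully observed ancestors of the outcome. Latent series and unknown shock distributions are not covered, and neither are observed equilibria outside $\mathcal E$ when several agents share a cycle. Where an intervention admits several equilibria, we identify the set of them but not the one selected. Finally, identification says nothing about precision, and estimation will be difficult if the excluded series are weak predictors.

## Appendix

### A. Generic properties

We use the following result (Ax 1971, Theorem 3).

**Ax's theorem** *Consider a field of characteristic zero with a set of derivations $D$ whose common constants form the field $k$. Suppose that $Dy_i=Dz_i/z_i$ for all $D$ and $i=1,\dots,n$, and that the $y_i$ are linearly independent over $\mathbb Q$ modulo $k$. Then the transcendence degree of $k(y,z)$ over $k$ is at least $n+\operatorname{rank}(Dy_i)$.*

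Each $\mathcal Y_v$ is defined by linear equations with integer coefficients, and $\Omega_v$ is analytically isomorphic to $\mathcal Y_v/\mathcal F_{I(v)}$. Hence $\mathcal Z$ is a connected, semialgebraic, analytic manifold with
$$\dim\mathcal Z=\dim\theta+\sum_v\dim\mathcal Y_v. \tag{A.1}$$
Its Zariski closure is irreducible and has the same dimension (Bochnak et al. 1998). By Theorem 2.3, generic systems avoid any given semialgebraic subset of $\mathcal Z$ of lower dimension.

In particular, an upper bound on the nullity of a matrix with polynomial entries holds generically once it holds at one point of this closure. Such a point may have arbitrary real discount factors and degenerate kernels.

A *reset kernel* for $w$ keeps the current value with probability $\mu(x_{I(w)\setminus\{w\}})$ and otherwise moves to 0. For $\mu=1$ we call $w$ *frozen*. All reset kernels lie in the closure of $\Omega_w$. Indeed, for $0<\mu<1$ they are proportional to $1\{j\in\{0,x_w\}\}$ times a factor that equals $1-\mu$ for $j=0$ and $\mu$ otherwise.

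**Lemma A.1** *Let the kernels range over $\prod\Omega_w$. Alternatively, let them range over all kernels with given information sets $I(w)\ni w$, where some nodes with $I(w)=\{w\}$ may be held frozen. Generically:*

(i) *$P$ is invertible, and so is the transition matrix of the components other than $c$ when $x_c$ is held at any fixed value;*

(ii) *if neither $g$ nor $Pg$ depends on $x_c$, then $g$ depends on no $x_w$ with $c\in I(w)$;*

(iii) *if $g$ depends on a descendant of $c$, then some $P^ng$ depends on $x_c$.*

*Proof* For (i), freeze all nodes. The functions described in the conclusion of (ii) always satisfy its hypothesis, so it suffices to find one point with no other solutions. Let each $w\neq c$ with $c\in I(w)$ keep its value if $x_c=0$ and move to 0 otherwise, and freeze the rest. Comparing $x_c=0$ with $x_c=1$ proves (ii) at this point.

If no $P^ng$ depends on $x_c$, then by (ii) none depends on a child of $c$. Iteration gives (iii). □

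For the next lemma, take a directed graph on a set $Y$, with families $I(w)$, and subsets $K,Z\subseteq Y$. Let $D$ be the set of descendants of $K$. Suppose that the nodes outside $D$ belong to $Z$, have no parents and are frozen. Consider two product transition matrices $P^{[0]}$ and $P^{[1]}$ on this graph. Nodes in $D\setminus K$ have the same kernel in both, while nodes in $K$ have two unrelated kernels.

**Lemma A.2** *Let $S=\{w:I(w)\cap Z=\emptyset\}$. For generic kernels, if $P^{[0]}g$ and $P^{[1]}g$ do not depend on $x_Z$, then $g\in\mathcal F_S$.*

*Proof* Every $g\in\mathcal F_S$ is a solution, so one choice of kernels with no other solutions suffices. We use induction on $|D|$. If $D=\emptyset$, then $g$ is constant.

Otherwise take $c\in K$. Let $g_r$ be $g$ with $x_c=r$, and let $P^{[i]}_r$ be the transition matrix of the other nodes when $x_c=r$. Deleting $c$ and adding its children to $K$ gives a smaller instance of the problem. For $r\ne r'$, the pair $(P^{[0]}_r,P^{[1]}_{r'})$ ranges over all pairs of that instance. We take the other kernels generic and choose those of $c$ as follows, with arithmetic modulo $m_c$.

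*Case $c\in S$.* Under $P^{[i]}$, let $c$ move to $x_c-i$. Then $P^{[0]}_rg_r$ and $P^{[1]}_{r+1}g_r$ do not depend on $x_Z$. By induction, $g_r\in\mathcal F_{S\setminus\{c\}}$ for every $r$.

*Case $c\notin S\cup Z$.* Choose $\zeta\in I(c)\cap Z$, and put $H_0=\{x_\zeta=0\}$ and $H_1=\{x_\zeta\ne0\}$. Under $P^{[i]}$, let $c$ move to $x_c-i$ on $H_i$ and to 0 elsewhere. The rows with $x_c=i$ give $g_0\in\mathcal F_S$ by induction. Subtracting this solution, we may assume that $g_0=0$.

For $r\ne0$, the function $1_{H_i}P^{[i]}_{r+i}g_r$ then does not depend on $x_\zeta$, so it vanishes. The matrix $1_{H_0}P^{[0]}_r+1_{H_1}P^{[1]}_{r+1}$ is generically invertible, being the identity when all nodes are frozen. Hence $g_r=0$.

*Case $c\in Z$.* Let $c$ move to 0 under $P^{[0]}$ and be frozen under $P^{[1]}$. Applied to $(P^{[0]}_1,P^{[1]}_0)$, the induction hypothesis shows that $g_0$ depends only on nodes with $I(w)\cap Z\subseteq\{c\}$. Also, $P^{[0]}_rg_0$ does not depend on $r$, so Lemma A.1(ii) excludes the children of $c$. Thus $g_0\in\mathcal F_S$. After subtracting it we have $P^{[1]}_rg_r=P^{[1]}_0g_0=0$, and so $g_r=0$. □

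**Lemma A.3** *Let $f(x)=x_b$. Generically, the functions $P^nf$, $n\ge0$, span $\mathcal F_V$.*

*Proof* Call $f$ cyclic if this holds. Equivalently, no complex left eigenvector of $P$ annihilates $f$. It suffices to treat a spanning tree of $G$ directed towards $b$, which we build by adding leaves. For $V=\{b\}$, the functions $1$ and $f$ are linearly independent. Hence there is a matrix with distinct eigenvalues and $P1=1$ for which $f$ has a nonzero coefficient on every eigenvector.

Now add a leaf $w$ with child $c$. Let $P_r$ be the transition matrix of the old nodes when $x_w=r$. These matrices differ only in the kernel of $c$. Choose them generically, so that each is invertible and has $f$ as a cyclic vector. Each then has finitely many left eigenvectors up to scale.

We can also ensure that $\ell(P_r-P_0)\ne0$ for every left eigenvector $\ell$ of $P_r$, $r\neq0$. To see this, take a value of $x_c$ at which $\ell$ is not identically zero, and let the two kernels of $c$ differ only there, by a fixed nonzero vector. Lemma A.1(i) shows that $\ell(P_r-P_0)\neq0$ for this choice, and hence generically.

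Let $w$ stay at $r\neq0$ with probability $\mu_r$ and otherwise move to 0, which is absorbing. For generic $\mu_r$, the spectra of $P_0$ and the $\mu_rP_r$ are disjoint. A left eigenvector supported on $x_w=0$ is one of $P_0$ and does not annihilate $f$. Any other has eigenvalue $s=\mu_r\lambda$, where $\ell P_r=\lambda\ell$. Its only possibly nonzero blocks are $\ell$ at $x_w=r$ and $(\lambda-s)\ell(s-P_0)^{-1}$ at $x_w=0$. Its product with $f$ is
$$\ell(P_r-P_0)(s-P_0)^{-1}f.$$
As $f$ is cyclic for $P_0$, this is a nonzero rational function of $s$. It is therefore nonzero for generic $\mu_r$. □

### B. Proofs

*Proof of Theorem 2.3* Put $y_v=\log p_v$. We first show that if $\sum_vq_v(y_v)$ is constant on $\mathcal E$, for linear forms $q_v$ on $\mathcal Y_v$, then all $q_v$ vanish.

At $\beta=0$ the kernels are arbitrary positive kernels depending on $x_{\mathrm{fa}(v)}$. Differences of their logarithms span $\mathcal U_{\mathrm{fa}(v)}$, so $q_v$ vanishes on this space. This settles the passive components.

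For an agent $v$, set all other discount factors to zero and take
$$u_v(j,x)=\log R(x_v,j)+\varepsilon\rho(x),$$
where $R$ is a positive invertible stochastic matrix and $\rho\in\mathcal F_{\mathrm{fa}(v)}$. At $\varepsilon=0$ we have $p_v=R$ and $W_v=0$. Differentiating (2.1) in $\varepsilon$ gives $\dot W_v=(1-\beta_vP)^{-1}\rho$ and
$$\dot y_v(j,\cdot)=\sum_{n\ge0}\beta_v^{n+1}(Q_j-P)P^n\rho.$$
The other kernels do not change. Thus $q_v$ annihilates each $(Q_j-P)P^n\rho$, and by continuity it does so also when the other kernels are degenerate.

Let every $w\in I(v)\setminus\{v\}$ move to 0 if all of $\mathrm{fa}(w)\setminus\{v\}$ are at 0, and to 1 otherwise. If $v$ lies on a cycle, choose a child of $v$ in $I(v)$ and multiply its probability of moving to 0 by an arbitrary $\xi(x_v)\in(0,1]$. Otherwise put $\xi=1$. Take $\rho=\chi(x_v)1\{x_{\mathrm{pa}(v)}=0\}$.

Each application of $P$ extends the indicator by one generation of ancestors and applies $R$ or $\xi R$ to the function of $x_v$. For $n\ge|V|$ we obtain
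$$(Q_j-P)P^n\rho=\xi(x_v)\big(\eta(j)-R\eta(x_v)\big)\,1\{x_{I(v)\setminus\{v\}}=0\},$$
where $\eta$ is arbitrary because $\chi$ is. Vary $R$, $\eta$ and $\xi$, and relabel the states of the ancestors. The resulting functions span $\mathcal U_{I(v)}$ if $v$ is on a cycle, and $\mathcal U_{I(v)\setminus\{v\}}+\mathcal F_{I(v)}$ otherwise. Hence $q_v=0$.

Now choose entries $y_1,\dots,y_n$ of $(y_v)$ that form coordinates on $\bigoplus\mathcal Y_v$. They are linearly independent modulo constants on $\mathcal E$, and by analyticity on any coordinate ball. Apply Ax's theorem to the field of fractions of the analytic functions on such a ball, with the derivations $\partial/\partial\theta_i$. If the Jacobian of $y$ has rank $k$, then $\mathbb R(y,e^y)$ has transcendence degree at least $n+k$.

There are $\dim\theta-k$ coordinates of $\theta$ whose differentials are independent modulo the $dy_i$. They are algebraically independent over $\mathbb R(y,e^y)$. Hence $\mathbb R(\theta,y,e^y)$ has transcendence degree at least $\dim\theta+n$.

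By (2.1), this field is contained in $\mathbb R(\theta,p,W)$. By (A.1), the Zariski closure of $\mathcal E$ therefore has dimension at least $\dim\mathcal Z$. It is contained in the irreducible closure of $\mathcal Z$, so the two coincide. □

*Proof of Corollary 2.4* As all transitions are positive, $X_w$ is noncausal for $X_v$ exactly when $p_v$ does not depend on $x_w$. For $w\in I(v)\setminus\{v\}$, some reset kernel does depend on $x_w$, and hence so does the generic kernel. □

*Preliminaries for Theorems 3.1 and 3.2* Fix $v$ with $I(v)=\mathrm{an}(v)$. We drop $v$ from the notation and put $F=\mathrm{fa}(v)$.

**Lemma B.1** *Let $v$ be an agent and assume (R1). Generically, the space*
$$\mathcal N=\{\psi\in\mathcal F_I:\ \psi-\beta Q_j\psi\in\mathcal F_F\text{ for all }j\}$$
*equals $\mathcal F_{S\cup\{v\}}+(1-\beta P)^{-1}\mathcal F_{F\cap E}$.*

*Proof* Both summands lie in $\mathcal N$. The second lies in $\mathcal F_E$, so their intersection lies in $\mathcal F_{S\cap E}$. It therefore suffices to find a point at which
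$$\dim\mathcal N\le n_{S\cup\{v\}}+n_{F\cap E}-n_{S\cap E}. \tag{B.1}$$

Put $Z=I\setminus F$, $D=I\setminus(E\cup\{v\})$ and $U=(F\cap E)\setminus S$. The nodes of $D$ lie on cycles, so their kernels are unrestricted given their information sets. For each $w\in U$ choose $\zeta(w)\in I(w)\cap Z$, which belongs to $E$.

Give $w\in U$ a reset kernel with probability $\mu_w(x_{\zeta(w)})$, and freeze the rest of $E$. Let the kernels of $D$ not depend on $x_{F\cap E}$. A basis of $\mathcal F_{F\cap E}$ is given by the functions
$$1\{x_{S\cap E}=s\}\prod_{w\in B}1\{x_w=r_w\},\qquad B\subseteq U,\quad r_w\ne0.$$
In this basis, the equations for $\mathcal N$ split into one problem per basis function:
$$\psi-\beta\mu_BQ_j\psi\in\mathcal F_{F\setminus E}\ \text{ for all }j,\qquad \mu_B=\prod_{w\in B}\mu_w. \tag{B.2}$$
Here $\psi$ depends only on $\{v\}\cup D\cup(Z\cap E)$.

We claim that (B.2) has nullity at most $m\,n_{S\cap D}$ if $B=\emptyset$, and at most 1 otherwise. There are $n_{S\cap E}$ problems of the first kind and $n_{F\cap E}-n_{S\cap E}$ of the second, so this gives (B.1). Each bound is a Zariski open condition on $\beta$, the $\mu_w$ and the kernels of $D$. We may thus verify each at a different point.

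Let $B=\emptyset$. Dividing by $\beta$ and letting $\beta\to\infty$ turns (B.2) into $P\psi^j\in\mathcal F_{F\setminus E}$. Apply Lemma A.2 to $Y=D\cup(Z\cap E)$ and $K=\{w\in D:v\in I(w)\}$, with the two matrices given by $x_v=0$ and $x_v=1$. It yields $\psi^j\in\mathcal F_{S\cap D}$ for every $j$. Rank is lower semicontinuous, so the bound holds for large $\beta$.

Let $B\neq\emptyset$. Fix $w\in B$ and set the other factors of $\mu_B$ to 1. Take the kernels of $D$ generic among those that do not depend on $x_E$. The node $\zeta(w)$ has at least $d+2$ states, by (R1) if $v$ is on a cycle and because $d=0$ otherwise. We can therefore let $\beta\mu_B$ take small values only, among them distinct numbers $\gamma_0,\dots,\gamma_{d+1}$.

Denote the left side of (B.2) by $g_j\in\mathcal F_{F\setminus E}$. Where the frozen variables give $\beta\mu_B=\gamma$, we have $\psi=(1-\gamma Q_0)^{-1}g_0$. Thus $g_0$ determines $\psi$, and
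$$\gamma(Q_j-Q_0)(1-\gamma Q_0)^{-1}g_0=g_0-g_j\qquad\text{for }\gamma=\gamma_0,\dots,\gamma_{d+1}.$$
The divided differences in $\gamma$ of orders $1,\dots,d+1$ of the left side must vanish. As all $\gamma_i\to0$, these linear equations for $g_0$ converge to
$$(Q_j-Q_0)Q_0^ng_0=0,\qquad n=0,\dots,d.$$
By semicontinuity it is enough to show that the limiting equations force $g_0$ to be constant.

By Lemma A.1(i), the functions $f_n=Q_0^ng_0$, $n\le d$, do not depend on $x_v$. In particular $f_{n+1}=Pf_n$. By Lemma A.1(ii) and induction on $s$, the functions $f_0,\dots,f_{d-s}$ depend on no node within distance $s$ of $v$ in $G^*$. For $s=d$ this covers all of $F\setminus E$. Hence $g_0$ is constant. □

For $v\in F'\subseteq I$ and $|\beta'|<1$, define
$$L(F',\beta')=\mathcal U_{F'}+\{(j,x)\mapsto\beta'Q_j\psi(x)-\psi(x):\ \psi\in\mathcal F_I\}.$$

**Lemma B.2** *Let $F'\ne I$, and suppose that $v$ is on no cycle or that $n_{I\setminus F'}\ge3$. In a generic system, $\log p_v\in L(F',\beta')$ implies $\beta'=\beta$. It also implies $F\subseteq F'$ if $v$ is on no cycle, or if $m\ge3$ and $n_F\ge n_{F'}$.*

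*Proof* We work on $\mathcal Z$ with $y=u+\beta Q_jW-W$, which equals $\log p_v$ on $\mathcal E$. For fixed $(p,\beta)$, the map $(u,W)\mapsto y$ is linear and onto $L=L(F,\beta)$. Write $L'=L(F',\beta')$, $N=n_I$ and $n=n_{F'}$.

Suppose that $v$ is on no cycle and that $y=u'+\beta'Q_jW'-W'$ with $u'\in\mathcal U_{F'}$. The mixed differences in $j$ and $x_v$ of $y$, $u$ and $u'$ coincide. Those of a generic $u$ depend on every parent, so $F\subseteq F'$.

Let $g=W^1-W^0$, define $g'$ likewise, and put $\mathcal H=\mathcal F_{F'\setminus\{v\}}$. Taking differences in $x_v$ and in $j$ separately gives $g-g'\in\mathcal H$ and $\beta Pg-\beta'Pg'\in\mathcal H$. Hence $(\beta-\beta')Pg\in\mathcal H+P\mathcal H$. Both summands contain the constants, so this space has dimension at most $2n/m-1<N/m$. For generic $W$ it does not contain $Pg$, and so $\beta'=\beta$.

Now suppose that $N\ge3n$. For $\psi\in\mathcal F_{\{v\}}$ we have $\beta'Q_j\psi-\psi\in\mathcal U_{F'}$, and therefore
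$$\dim L'\le N+mn-m. \tag{B.3}$$
If $\beta'\neq\beta$, then $L+L'$ contains both $\psi$ and $Q_j\psi$ for every $\psi\in\mathcal F_I$. Its dimension is thus at least $N+(m-1)\dim(\mathcal F_{F'}+P\mathcal F_{I\setminus\{v\}})$.

By Lemma A.1(i), a function $g\in\mathcal F_{I\setminus\{v\}}$ is determined by the values of $Pg$ at $x_v=0$. The last two spaces therefore intersect in dimension at most $n/m$. It follows that
$$\dim(L+L')\ge N+(m-1)\Big(n+\frac{N-n}{m}\Big)\ge N+mn.$$
By (B.3), $L\cap L'$ has codimension at least 2 in $L$. The union of these intersections over $\beta'\ne\beta$ is semialgebraic of codimension at least 1, so a generic $y$ avoids it.

Finally, let $\beta'=\beta$, $m\ge3$, $n_F\ge n$ and $F\not\subseteq F'$. Then $\dim(\mathcal F_F+\mathcal F_{F'})\ge n+n_F/2\ge3n/2$. The elements of $\mathcal U_F+\mathcal U_{F'}$ that vanish at $j=0$ are linearly independent of the functions $\beta Q_j\psi-\psi$, because $1-\beta Q_0$ is invertible. Hence
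$$\dim(L+L')\ge N+\tfrac32(m-1)n\ge N+mn>\dim L'.$$
So $L\not\subseteq L'$, and a generic $y$ is not in $L'$. □

*Proof of Theorem 3.1* Lemma B.2 with $F'=F$ gives $\beta'=\beta$. Subtracting the two versions of (2.1) yields $u'-u=\psi-\beta Q_j\psi$ with $\psi=W'-W$. Thus $\psi\in\mathcal N$, and Lemma B.1 gives (3.1). Conversely, if $u'$ is given by (3.1), then (2.1) holds with the same kernels and
$$W'=W+\phi+(1-\beta P)^{-1}\kappa. \qquad\square$$

*Proof of Theorem 3.2* By Corollary 2.4 the systems have the same information sets. They therefore have the same ancestor relations and the same nodes on cycles. If $I(v)\ne\mathrm{an}(v)$, then $v$ is passive in both, with family $I(v)$.

Otherwise let $F$ and $F'$ be its two families, labelled so that $n_F\ge n_{F'}$. If $F'=\mathrm{an}(v)$, then $F=F'$. If not, $v$ is an agent in the second system, and Lemma B.2 applies to the first. It gives $\beta'=\beta$ and $F\subseteq F'$, whence $F=F'$. □

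*Proof of Theorem 4.2(i)* Take an equilibrium of one system and an agent $v\in\mathrm{de}(A)$. If $\mathrm{fa}(v)=\mathrm{an}(v)$, any ancestor of $v$ in $A$ would violate (G1). Hence Theorem 3.1 applies to $v$.

The nodes of $S(v)$ keep their kernels. A passive node of $S(v)$ is not in $A$, by (G1). An agent $w\in S(v)$ has $\mathrm{an}(w)\subseteq\mathrm{fa}(v)$, so by (G1) it has no ancestor in $A$. Consequently $Q_{j,t}\phi=Q_j\phi$ for all $t$.

A directed path in $G^+$ from $v$ to $\mathrm{pa}(v)\cap E(v)$ would have to use an added edge. Then $v$ would be in $\mathrm{an}(C)$ and the endpoint in $\mathrm{de}(A)$, contrary to (G2). Therefore the bounded functions
$$H_t(x)=\mathbb E\Big[\sum_{s\ge t}\beta_v^{s-t}\kappa(X(s))\ \Big|\ X(t)=x\Big],$$
computed in the given equilibrium, depend only on ancestors of $v$ in $G^+$ other than $v$. They satisfy $H_{t-1}=\kappa+\beta_vQ_{j,t}H_t$ for every $j$.

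It follows that the same kernels solve (2.2) for $u'_v$, with $W'_{v,t}=W_{v,t}+\phi+H_t$. Since (3.1) is symmetric in the two systems, their equilibria coincide. □

*Proof of Proposition 4.1 and Theorem 4.2(ii)* The first assertion of the proposition follows from (E1). For the rest, consider a single intervention $p_{a,T}=p_a+\varepsilon\delta$. By (E3) and boundedness, $W_{v,T}=W_v$, and (2.2) can be solved backwards in time. Let dots denote derivatives at $\varepsilon=0$. For each agent, the linearised equations are
$$\dot y_{v,t}=\beta_v\dot Q_{j,t}W_v+\beta_vQ_j\dot W_{v,t}-\dot W_{v,t-1},\qquad\sum_jp_v(j\mid x)\,\dot y_{v,t}(j,x)=0. \tag{B.4}$$
For fixed $t$ and $x$, they form a square linear system in the $\dot y_{v,t}(\cdot,x)$ and $\dot W_{v,t-1}(x)$. Its matrix is polynomial on $\mathcal Z$ and is nonsingular at $W=0$, hence generically.

The implicit function theorem gives a unique solution near the idle one. The equations of any ancestral set of $G^+$ form a closed subsystem, so local uniqueness shows that this solution satisfies (E1) and (E2).

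We shall compare two sequences of transition matrices whose derivatives agree at all times $t\ge2$ but differ at time 1 in some row $x$, by a vector $\nu\ne0$. The derivatives of $\mathbb E[X_b(h)\mid X(0)=x]$ then differ by $\nu P^{h-1}f$, which is nonzero for some $h$ by Lemma A.3. It remains to produce such sequences.

*Failure of stability.* Let an agent $v$ be a descendant of $a\in A$. Take $T=1$ and $\delta(0\mid x)\neq0$. If all agents had $\dot y=0$, then $\dot Q_jW_v$, computed from the change in $p_a$ alone, would not depend on $j$. This polynomial condition fails for $W_v=1\{x_v=0,\ x_a=0\}$, and hence generically. This proves the proposition.

*Failure of (G1).* Let $\mathrm{fa}(a)\subseteq\mathrm{fa}(v)$. Use the same intervention, and apply (3.1) with $\phi=1\{x_v=0,\ x_a=0\}$ and $\kappa=0$. In (B.4) this adds the term $\beta_v1\{j=0\}\delta(0\mid x)$ and leaves the matrix unchanged. As the term depends on $j$, the two solutions $\dot y$ differ.

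*Failure of (G2).* There are an agent $v$, nodes $c\in C\cap\mathrm{de}(v)$ and $a\in A$, and a parent $w\in\mathrm{de}(a)\cap E(v)$ of $v$. Apply (3.1) with $\phi=0$ and $\kappa(x)=x_w$. This adds $\Phi=(1-\beta_vP)^{-1}\kappa\in\mathcal F_{E(v)}$ to $W_v$. The new term $\beta_v\dot P_t\Phi$ in (B.4) does not depend on $j$ and is absorbed by $\dot W_{v,t-1}$. The equations of the second system are therefore nonsingular too. Take
$$\delta(i\mid x)=1\{x_c=0\}\big(1\{i=r\}-1\{i=0\}\big),$$
with $r$ to be chosen. In the first system, $\dot P_{T-k}$ depends on $k$ but not on $T$. Define
$$\Psi_{-1}=0,\qquad\Psi_k=\beta_v\dot P_{T-k}\Phi+\beta_vP\Psi_{k-1}.$$

We claim that generically some $\Psi_k$ depends on $x_v$. These functions are rational on $\mathcal Z$, so we may check this at $W=0$, with generic $p$ and $\beta$. There (B.4) shows that no agent responds, and
$$\Psi_k=\beta_v^{k+1}P^k\Big[1\{x_c=0\}\,P\big(\Phi|_{x_a=r}-\Phi|_{x_a=0}\big)\Big].$$
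By Lemma A.1(iii), some $P^n\kappa$ depends on $x_a$, and hence so does $\Phi$ for generic $\beta_v$. For a suitable $r$, the second factor in the brackets is then a nonzero function of $x_{E(v)}$. Since $c\notin E(v)$, the product depends on $x_c$. Another application of Lemma A.1(iii) proves the claim.

In the given generic system, let $k$ be the least index for which $\Psi_k$ depends on $x_v$, and put $T=k+2$. Backward induction in (B.4) shows that the two systems have the same $\dot y$ at times $T,\dots,2$, and that
$$\dot W'_{v,T-1-i}-\dot W_{v,T-1-i}=\Psi_i,\qquad 0\le i\le k.$$
Here we use $Q_j\Psi_i=P\Psi_i$ for $i<k$.

If the derivatives $\dot y$ also agreed at time 1, then $Q_j\Psi_k$ would not depend on $j$. Since $P$ is invertible, $\Psi_k$ would not depend on $x_v$, a contradiction. □
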